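\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\re}{\boldsymbol\rho_e}
\newcommand{\rg}{\boldsymbol\rho_g}
\newcommand{\Lg}{\mathscr{L}}
\newcommand{\Gg}{\mathscr{G}}
\newcommand{\Tr}{\mathrm{Tr}}

\title{\bf A short proof of robust feedback stabilization\\ for quantum spin-$\frac12$ systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a continuously measured spin-$\frac12$ system whose feedback is computed from a filter with a wrong initial state and wrong parameters. We give a short, self-contained proof of the almost sure exponential stabilization theorem of Liang, Amini and Mason. The feedback is assumed to be continuous, nonzero at the eigenstate opposite to the target, and bounded by a multiple of the estimated infidelity raised to a power larger than $\frac12$. The filter must not start exactly at the target. This condition is missing from the original statement, and it is necessary unless the system starts there too. The proof follows one scalar function of the two states and uses neither the support theorem nor the Feller or Markov property. It also removes the upper bound on the estimated measurement rate, and it improves the Lyapunov exponent when that rate is overestimated.
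\end{abstract}

\section{Introduction}
The state of a continuously observed quantum system, conditioned on the observations, solves a stochastic master equation~\cite{belavkin}. A controller can integrate this equation in real time and use the solution to steer the system. For spin systems, feedback laws preparing an eigenstate of the measured observable were constructed in~\cite{vHSM,MvH}, and exponential convergence was obtained in~\cite{LAM18}. These results assume that the initial state and the parameters are known.

Liang, Amini and Mason~\cite{LAM20} dropped this assumption for spin-$\frac12$ systems. Let $a^2=\eta M$ be the actual measurement rate and $b^2=\hat\eta\hat M$ the rate used by the filter. Their main result~\cite[Theorem~3]{LAM20} asserts that, for a class of feedback laws and for $b<2a$, the actual and estimated states converge almost surely to the target, with sample Lyapunov exponent at most
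\begin{equation}
-ab-\tfrac12\min\{a^2-b^2,0\}.
\label{eq:old}
\end{equation}
Their proof first establishes positivity properties of the states and the instability of a spurious equilibrium. It then proves recurrence near the target by combining the support theorem, Feller continuity and a sequence of excursions. Finally, it passes from stability in probability to almost sure convergence and to a rate. The later treatments known to us, which deal with more general systems and filters~\cite{LAM21,LA,AMR}, keep this architecture. The recent review~\cite{review} is also organized around recurrence and local contraction.

In this paper we take a shorter route. We introduce a function $R\in[0,\infty]$ which is small only when both states are near the target, and infinite exactly when one of them is the opposite eigenstate. The noise coefficient of $\log R$ is bounded and bounded away from zero, and its drift is negative for small $R$. Martingale convergence then shows that $R_t\to0$ or $R_t\to\infty$. Time averages of three test functions exclude the second case, and the drift of $\log R$ gives the rate. No reachability analysis is needed, and pure states and perfect detectors require no separate treatment.

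The result, Theorem~\ref{thm:main}, covers all feedback laws allowed in~\cite[Theorem~3]{LAM20} and all $a,b>0$. It bounds the exponent by $-a\min\{a,b\}$, which equals~\eqref{eq:old} for $b\le a$ and is strictly smaller for $b>a$. One correction to the original statement is unavoidable. As printed, it allows the filter to start at the target while the system starts at neither eigenstate. The control then stays off and the conclusion is false. We prove this, and we prove the conclusion for every other initial condition allowed there. The restriction on the initial estimate also appears in~\cite[Lemma~4.5]{LAM21}.

Several ingredients come from earlier work. Ratios of populations give the convergence rates of uncontrolled filters in the work of Benoist and Pellegrini~\cite{BP}, and related coordinates are used for feedback in~\cite{AMR}. Lemma~\ref{lem:dichotomy} is a barrier argument of a classical kind for nondegenerate diffusions; see~\cite{khasminskii}. Testing limits of occupation measures against a logarithm is a standard method in stochastic persistence~\cite{SBA,benaim}. The logarithm used for this purpose in Lemma~\ref{lem:escape} is a variant of the one in~\cite[Lemma~3]{LAM20}. Our contribution is the choice of $R$ and the resulting global argument. We rely only on the textbook facts collected in Section~\ref{sec:tools}.

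\paragraph{Notations}
The Pauli matrices are $\sigma_x,\sigma_y,\sigma_z$, and $\mathcal S_2$ is the set of $2\times2$ density matrices. We write $[A,B]=AB-BA$ and $v_+=\max\{v,0\}$. For a function $f$ of the two states, $f_t$ is its value along the solution at time $t$.

\section{System description}
The actual state $\rho_t$ and the estimated state $\hat\rho_t$ obey the It\^o equations
\begin{align*}
d\rho_t&=L^u_{\omega,M}(\rho_t)\,dt+a\,G(\rho_t)\,dW_t,\\
d\hat\rho_t&=L^u_{\hat\omega,\hat M}(\hat\rho_t)\,dt+b\,G(\hat\rho_t)\big(dY_t-b\,\Tr(\sigma_z\hat\rho_t)\,dt\big),
\end{align*}
where
\begin{itemize}
\item $L^u_{\omega,M}(\rho)=-\frac i2[\omega\sigma_z+u\sigma_y,\rho]+\frac M4(\sigma_z\rho\sigma_z-\rho)$ and $G(\rho)=\frac12(\sigma_z\rho+\rho\sigma_z)-\Tr(\sigma_z\rho)\rho$;
\item $W$ is a standard Wiener process, and $dY_t=dW_t+a\,\Tr(\sigma_z\rho_t)\,dt$ is the measurement record;
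\item $u=u(\hat\rho_t)$ is the feedback;
\item $\omega\in\mathbb R$, $M>0$ and $\eta\in(0,1]$ are the energy gap, the coupling strength and the detector efficiency, and $\hat\omega,\hat M,\hat\eta$ are arbitrary estimates in the same ranges;
\item $a=\sqrt{\eta M}$ and $b=(\hat\eta\hat M)^{1/2}$.
\end{itemize}
A solution is a continuous adapted process in $\mathcal S_2\times\mathcal S_2$ satisfying these equations with a given deterministic initial condition. For well-posedness with regular feedback laws, see~\cite[Section~3]{MvH}. Our statements hold for every solution, and uniqueness is never used.

We identify $\mathcal S_2$ with the closed unit ball of $\mathbb R^3$ through $\rho=\frac12(I+x\sigma_x+y\sigma_y+z\sigma_z)$. With $d\hat W=dY-b\hat z\,dt=dW+(az-b\hat z)\,dt$, the coupled system becomes
\begin{equation}
\begin{aligned}
dx&=\big(-\omega y-\tfrac M2x+uz\big)dt-axz\,dW,\quad&
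d\hat x&=\big(-\hat\omega\hat y-\tfrac{\hat M}2\hat x+u\hat z\big)dt-b\hat x\hat z\,d\hat W,\\
dy&=\big(\omega x-\tfrac M2y\big)dt-ayz\,dW,&
d\hat y&=\big(\hat\omega\hat x-\tfrac{\hat M}2\hat y\big)dt-b\hat y\hat z\,d\hat W,\\
dz&=-ux\,dt+a(1-z^2)\,dW,&
d\hat z&=-u\hat x\,dt+b(1-\hat z^2)\,d\hat W.
\end{aligned}
\label{eq:sys}
\end{equation}
As in the computations of~\cite{LAM20}, the target $\re$ is the pole $z=1$, and $\rg$ is the pole $z=-1$. Remark~\ref{rem:sym} covers the opposite labelling. We repeatedly use $x^2+y^2\le1-z^2$, which forces $x=y=0$ at the poles.

\section{Basic stochastic tools}
\label{sec:tools}
For a $\mathcal C^2$ function $f$ of $(\rho,\hat\rho)$, we write It\^o's formula as $df=\Lg f\,dt+\Gg f\,dW$. Thus $\Lg$ is the generator of~\eqref{eq:sys}, and
\[
\Lg(fg)=f\Lg g+g\Lg f+\Gg f\,\Gg g,\qquad
\Lg\,h(f)=h'(f)\Lg f+\tfrac12h''(f)(\Gg f)^2 .
\]
We need three standard facts~\cite{RY}, in which $A$ and $B$ are bounded progressively measurable processes.
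\begin{itemize}
\item[(T1)] If $dX_t=X_t(A_t\,dt+B_t\,dW_t)$, then $X_t=X_0\exp\big(\int_0^t(A_v-\frac12B_v^2)\,dv+\int_0^tB_v\,dW_v\big)$.
\item[(T2)] A nonnegative continuous local martingale converges almost surely to a finite limit.
\item[(T3)] Almost surely, $\frac1t\int_0^tB_v\,dW_v\to0$ as $t\to\infty$.
\end{itemize}
We also use two facts about a compact subset of $\mathbb R^n$. Every sequence of probability measures on it has a weakly convergent subsequence, and every continuous function on it is a uniform limit of polynomials.

The Bures distance to the target is given by $d_B(\rho,\re)^2=2-2\sqrt{(1+z)/2}$, so that
\begin{equation}
\tfrac12(1-z)\le d_B(\rho,\re)^2\le 1-z.
\label{eq:bures}
\end{equation}
The \emph{sample Lyapunov exponent} of a solution is
\[
\lambda:=\limsup_{t\to\infty}\frac1t\log\big(d_B(\rho_t,\re)+d_B(\hat\rho_t,\re)\big).
\]

\section{Feedback exponential stabilization of the coupled system}
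Let $\hat p:=1-\Tr(\hat\rho\re)=(1-\hat z)/2$ be the estimated infidelity. The following hypothesis is in force throughout this section.
\begin{itemize}
\item[\textbf{H}:] $u$ is continuous on $\mathcal S_2$, $u(\rg)\ne0$, and $|u(\hat\rho)|\le C\hat p^{\,\alpha}$ for some $C>0$ and $\alpha>\frac12$.
\end{itemize}
These are the assumptions on the feedback in~\cite[Theorem~3]{LAM20}, without differentiability.

\begin{lemma}
If $\hat\rho_0\neq\re$, then almost surely $\hat\rho_t\ne\re$ for all $t$. If $\hat\rho_0=\re$, then almost surely $\hat\rho_t=\re$ for all $t$.
\label{lem:inv}
\end{lemma}
\begin{proof}
By~\eqref{eq:sys}, $d\hat p=\frac12u\hat x\,dt-b(1+\hat z)\hat p\,d\hat W$. Since $|\hat x|\le2\sqrt{\hat p}$, hypothesis \textbf{H} gives $\frac12|u\hat x|\le C\hat p$. Hence (T1) applies to $\hat p$.
\end{proof}

We now define the function on which the proof rests. Set
\[
m:=\min\{a,b\},\qquad \gamma:=\min\Big\{\alpha-\frac12,\ \frac m{2a}\Big\},
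\]
and, on $\mathcal D:=\mathcal S_2\times(\mathcal S_2\setminus\{\re\})$,
\[
r:=\frac{1-z}{1+z},\qquad \hat r:=\frac{1-\hat z}{1+\hat z},\qquad s:=\hat r^{\,m/b},\qquad R:=r+s.
\]
The function $R:\mathcal D\to(0,\infty]$ is continuous. It is infinite exactly when $z=-1$ or $\hat z=-1$, and it is smooth elsewhere. Since $m/b\le1$,
\begin{equation}
\tfrac12(1-z)\le r\le R,\qquad \hat p\le\min\{1,\hat r\}\le s\le R.
\label{eq:comp}
\end{equation}

\begin{lemma}
Where $R$ is finite, $\Gg\log R=-2c$ with $c:=(ar+ms)/R\in[m,a]$. Moreover, for each $N\geq1$ there is a constant $C_N>0$ such that
\[
\Lg\log R\le-2am+C_NR^\gamma\qquad\text{on }\{R\le N\}.
\]
\label{lem:drift}
\end{lemma}
\begin{proof}
It\^o's formula and $dY=dW+az\,dt$ give
\begin{equation}
dr=\Big(\frac{2ux}{(1+z)^2}+2a^2r\Big)dt-2ar\,dY,\qquad
d\log\hat r=\frac{2u\hat x}{1-\hat z^2}\,dt-2b\,dY.
\label{eq:odds}
\end{equation}
Consequently
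\[
dR=(D+2a^2r+2m^2s)\,dt-2cR\,dY,\qquad
D:=\frac{2ux}{(1+z)^2}+\frac{ms}b\,\frac{2u\hat x}{1-\hat z^2}.
\]
This gives $\Gg\log R=-2c$. Using $a^2r+m^2s=\big((a+m)c-am\big)R$, we also get
\begin{equation}
\Lg\log R=-2am-2c(c-m)+2ac(1-z)+\frac DR\le-2am+4a^2R+\frac{|D|}R .
\label{eq:LlogR}
\end{equation}
The bounds $|x|\le\sqrt{1-z^2}$, $|\hat x|\le\sqrt{1-\hat z^2}$ and $\hat p\le\hat r$ yield
\begin{equation}
\frac{2|ux|}{(1+z)^2}\le C\hat p^{\,\alpha}(1+r)\sqrt r,\qquad
\frac{2|u\hat x|}{1-\hat z^2}\le|u|\,\frac{1+\hat r}{\sqrt{\hat r}}\le C(1+\hat r)\,\hat p^{\,\alpha-\frac12}.
\label{eq:control}
\end{equation}
By~\eqref{eq:comp}, it follows that $|D|/R\le C(2+r+\hat r)R^{\alpha-1/2}$. On $\{R\le N\}$ we have $r\le N$ and $\hat r\le N^{b/m}$. Since $\gamma\le\min\{1,\alpha-\frac12\}$, the claim follows from~\eqref{eq:LlogR}.
\end{proof}

Because the noise of $\log R$ never degenerates, only two asymptotic behaviors are possible.

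\begin{lemma}
If $\hat\rho_0\ne\re$, then almost surely either $R_t\to0$ or $R_t\to\infty$.
\label{lem:dichotomy}
\end{lemma}
\begin{proof}
Fix an integer $N\geq1$, and put $S=(R/N)^\gamma$ and $K=C_NN^\gamma$. Since $2\gamma c^2\le am$, Lemma~\ref{lem:drift} shows that, on $\{S<1\}$,
\[
\Lg S=\gamma S\,(\Lg\log R+2\gamma c^2)\le\gamma S\,(KS-am),\qquad(\Gg S)^2\ge4\gamma^2m^2S^2.
\]
Choose an integer $k\ge3$ with $2(k-1)\gamma m^2\ge am+K$, and let $F=(1-S)_+^k$. This function vanishes near $\{R=\infty\}$, so it is $\mathcal C^2$ on all of $\mathcal D$. We have $\Lg F=0$ on $\{S\ge1\}$, while on $\{S<1\}$
\begin{equation}
\begin{aligned}
\Lg F&\ge k\gamma S(1-S)^{k-2}\big[(1-S)(am-KS)+2(k-1)\gamma m^2S\big]\\
&\ge k\gamma\, am\,S(1-S)^{k-2}.
\end{aligned}
\label{eq:LF}
\end{equation}
The solution stays in $\mathcal D$ by Lemma~\ref{lem:inv}. Hence $(1-F_t)+\int_0^t(\Lg F)_v\,dv$ is a nonnegative local martingale, and it has a finite limit by (T2). Both summands are nonnegative and the second is nondecreasing, so each has a finite limit. In particular, $\min\{S_t,1\}$ converges. Its limit cannot lie in $(0,1)$, since the integral would then diverge by~\eqref{eq:LF}. Thus, almost surely, $R_t\to0$ or $\liminf_{t\to\infty}R_t\ge N$. Intersecting these events over $N$ proves the lemma.
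\end{proof}

Next we exclude the second behavior. The idea is that the actual state can remain near $\rg$ only if the control is off, and in that case the measurement record pushes the estimate towards $\rg$, where the control is on.

\begin{lemma}
If $\hat\rho_0\ne\re$, then $\mathbb P(R_t\to\infty)=0$.
\label{lem:escape}
\end{lemma}
\begin{proof}
By \textbf{H}, there is $\epsilon\in(0,1)$ such that $u\ne0$ whenever $\hat z\le-1+\epsilon$. Let $\psi=\chi(\hat z)\log\hat r$, where $\chi$ is smooth, vanishes near $-1$ and equals $1$ on $[-1+\epsilon,1]$. Then $\psi$ is smooth and bounded above on $\mathcal D$. By~\eqref{eq:odds}, $\Gg\psi$ is bounded and
\[
\Lg\psi=-2abz+\frac{2u\hat x}{1-\hat z^2}\qquad\text{for }-1+\epsilon<\hat z<1.
\]
By~\eqref{eq:control}, the last term tends to zero as $\hat z\to1$. So $\Lg\psi$ extends continuously to $\mathcal S_2\times\mathcal S_2$, and
\begin{equation}
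\Lg\psi=2ab\qquad\text{on }\{z=-1,\ u=0\}.
\label{eq:psi}
\end{equation}
It\^o's formula and (T3), applied to $\psi$ and to the countably many monomials in the six coordinates, show that almost surely
\[
\limsup_{t\to\infty}\frac1t\int_0^t(\Lg\psi)_v\,dv\le0,\qquad
\lim_{t\to\infty}\frac1t\int_0^t(\Lg f)_v\,dv=0\quad\text{for every polynomial }f.
\]
Suppose that a path has these properties and satisfies $R_t\to\infty$. Let $\mu$ be a weak limit point, as $t\to\infty$, of its occupation measures $\frac1t\int_0^t\delta_{(\rho_v,\hat\rho_v)}\,dv$ on the compact set $\mathcal S_2\times\mathcal S_2$. As $\Lg\psi$ and $\Lg f$ are continuous,
\begin{equation}
\int\Lg\psi\,d\mu\le0,\qquad\int\Lg f\,d\mu=0\quad\text{for every polynomial }f.
\label{eq:mu}
\end{equation}
Since $(1+z_t)(1+\hat z_t)\to0$, the measure $\mu$ is carried by $\{z=-1\}\cup\{\hat z=-1\}$. We use~\eqref{eq:mu} three times.

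First take $f=(1+z)\hat x$, for which
\[
\Lg f=(1+z)\Lg\hat x-ux\hat x-ab(1-z^2)\hat x\hat z .
\]
On $\{z=-1\}$ this vanishes, because $x=0$ there. On $\{\hat z=-1\}$ we have $\hat x=0$ and $\Lg\hat x=-u(\rg)$. So $\Lg f=-u(\rg)(1+z)$ on both sets. As $u(\rg)\ne0$, we conclude that $z=-1$ $\mu$-almost everywhere.

Next take $f=x\,\phi(\hat x,\hat y,\hat z)$, with $\phi$ a polynomial. On $\{z=-1\}$ we have $x=\Gg x=0$ and $\Lg x=-u$, so $\Lg f=-u\phi$. Hence $\int u\phi\,d\mu=0$. Letting $\phi$ tend uniformly to $u$, we conclude that $u=0$ $\mu$-almost everywhere.

Finally, \eqref{eq:psi} now gives $\int\Lg\psi\,d\mu=2ab>0$, which contradicts~\eqref{eq:mu}.
\end{proof}

We can now prove the main result.

\begin{theorem}
Consider the coupled system~\eqref{eq:sys} with a feedback satisfying \textbf{H}.
\begin{itemize}
\item[(i)] If $\hat\rho_0\ne\re$, then for every $\rho_0\in\mathcal S_2$ the solution converges almost surely to $(\re,\re)$, and
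\[
\lambda\le-am=-\min\Big\{\eta M,\ \sqrt{\eta M\hat\eta\hat M}\Big\}\qquad\text{almost surely.}
\]
\item[(ii)] If $\hat\rho_0=\re$, then the solution converges almost surely to $(\re,\re)$ if and only if $\rho_0=\re$, in which case it is constant.
\end{itemize}
\label{thm:main}
\end{theorem}
\begin{proof}
(i) By Lemmas~\ref{lem:dichotomy} and~\ref{lem:escape}, $R_t\to0$ almost surely. So almost every path belongs to one of the events $\{R_t<1\text{ for all }t\ge n\}$, $n\in\mathbb N$. On this event, It\^o's formula and Lemma~\ref{lem:drift} give, for $t\geq n$,
\[
\log R_t\le\log R_n-2am(t-n)+C_1\int_n^tR_v^\gamma\,dv-2\int_n^tc_v\,dW_v,
\]
where we set $c=a$ on $\{R=\infty\}$. The first integral is $o(t)$ because $R_t\to0$, and the second is $o(t)$ by (T3). Thus $\limsup_{t\to\infty}\frac1t\log R_t\le-2am$. By~\eqref{eq:bures} and~\eqref{eq:comp}, both Bures distances are at most $\sqrt{2R}$, and therefore $\lambda\le-am$.

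(ii) By Lemma~\ref{lem:inv}, $\hat\rho_t=\re$ and $u=0$ at all times. Then $z_t$ is a bounded martingale, and $\mathbb E(1-z_t)=1-z_0$. If $z_0=1$, this forces $z_t=1$ for all $t$. If $z_0<1$, it rules out almost sure convergence of $z_t$ to $1$, by dominated convergence.
\end{proof}

The bound~\eqref{eq:old} equals $-am+\frac12(b-a)_+^2$. Theorem~\ref{thm:main} therefore gives the conclusion of~\cite[Theorem~3]{LAM20} for every initial condition for which that conclusion is true, and without the assumption $\hat\eta\hat M<4\eta M$. In particular, it applies to the following feedback laws, which plainly satisfy \textbf{H} and include those of~\cite[Proposition~1]{LAM20}.

\begin{proposition}
Let $u(\hat\rho)=\kappa\big(1-\Tr(\hat\rho\re)\big)^\alpha$ with $\kappa\ne0$ and $\alpha>\frac12$. If $\hat\rho_0\ne\re$, then $\lambda\le-a\min\{a,b\}$ almost surely.
\end{proposition}

\begin{remark}
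In Theorem~\ref{thm:main}(i), $\lambda=-am$ almost surely if $b\le a$ or if $\rho_0$ is positive definite. Indeed, $z_t\to1$ gives $Y_t/t\to a$, so~\eqref{eq:odds} and~\eqref{eq:control} yield $\frac1t\log\hat r_t\to-2ab$. Hence $\lambda\ge-ab$. Moreover, $\Delta=1-x^2-y^2-z^2$ satisfies
\[
d\Delta=\big[(M-a^2)(x^2+y^2)-a^2(1-z^2)\Delta\big]dt-2az\Delta\,dW.
\]
Since $M\ge a^2$, variation of constants gives
\[
2(1-z_t)\ge\Delta_t\ge\Delta_0\exp\Big(-a^2\int_0^t(1+z_v^2)\,dv-2a\int_0^tz_v\,dW_v\Big).
\]
By~\eqref{eq:bures} and (T3), $\lambda\ge-a^2$ whenever $\Delta_0>0$.
\end{remark}

\begin{remark}
Changing the signs of $x,z,\hat x,\hat z,\omega,\hat\omega$ and $W$ preserves the form of~\eqref{eq:sys} and exchanges the poles. All the results above therefore hold with $\re$ and $\rg$ exchanged in both the hypotheses and the conclusions.
\label{rem:sym}
\end{remark}

\section{Conclusion}
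We have derived the robust stabilization theorem of~\cite{LAM20} from one drift estimate, one bounded submartingale and a time-averaging argument. Under \textbf{H}, and provided that the filter does not start at the target, both states converge almost surely with exponent at most $-a\min\{a,b\}$, however large the parameter mismatch. The argument uses the fact that a spin-$\frac12$ system has only one state orthogonal to the target. For higher spins these states form a larger face of the state space, and an analogue of Lemma~\ref{lem:escape} would require further work.

\end{document}
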